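# The Cost in Bits and Rounds of Federating Shared Parameters in Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated estimators of treatment coefficients aim to reproduce the combined-data fit from a short summary of each site. We determine how long the summaries must be when the coefficients treated as shared have different limits at different sites, as can happen under misspecification and covariate shift. For weighted logistic regression with $s$ shared coefficients, $n$ observations per site and $r$ rounds, order $(\log n)^{\kappa}$ bits suffice, where $\kappa=1/\{1-(s/(s+1))^r\}$. We prove a matching lower bound for every $s$ and $r$ in a model with shared treatment interactions. In the usual main-effects model with $d$ covariates, the one-round cost of the treatment coefficient alone is of exact order $(\log n)^{d+1}$. The lower bounds hold for two randomized trials whose distributions do not change with $n$.

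## 1 Introduction

When patient records cannot leave their sites, a treatment coefficient must be estimated from summaries. Xiong et al. (2021) propose that each site report its fitted coefficients and Hessian once. They show that Hessian weighting is asymptotically equivalent to maximum likelihood (MLE), or its inverse propensity-weighted version (IPW-MLE), on the combined data. Their Theorems 1 and 2 are stated to allow misspecified outcome models and different covariate distributions. The proofs, however, need the local estimates of the shared coefficients to have a common limit.

A small example shows why this matters. Two equally large trials assign treatment by a fair coin. Both follow the same logit model in treatment and a binary risk factor. No patient in the first trial has the risk factor, every patient in the second has it, and the working model omits it.

**Table 1: A Sign Reversal under Hessian Weighting**

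| | Control risk | Treated risk | Limit of the treatment coefficient |
|---|---|---|---|
| Trial 1 | 0.05 | 0.10 | $+0.75$ |
| Trial 2 | 0.90 | 0.95 | $+0.75$ |
| Combined data | 0.475 | 0.525 | $+0.20$ |
| Hessian weighting | 0.604 | 0.396 | $-0.84$ |

In this paper, we ask what it takes to recover the combined-data coefficient without a common local limit. We keep the asymptotic regime of Xiong et al.: the number of sites, the dimension and the distributions are fixed while the sample sizes grow.

We make three contributions. First, we find the exact tradeoff between bits and rounds. The worst-case exponent depends on the number of shared parameters and not on the number of dataset-specific ones. Second, we find the exact one-round cost of the treatment coefficient in the main-effects model. Third, we show that summaries of $O(\log n)$ bits cannot guarantee any polynomial convergence rate in a fixed number of rounds. Thus no fixed list of further statistics, such as third derivatives, repairs Hessian weighting at ordinary precision.

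Our work is related to two streams of literature. The first constructs federated estimators, using surrogate likelihoods (Jordan et al., 2019), polynomial approximations (Huggins et al., 2017; Limpoco et al., 2024), or third-order expansions (Montagnani et al., 2026; Zhang, 2026). For linear models, one round is exact (see Khellaf et al., 2025). Our one-round upper bounds use the known idea of polynomial approximation. Their exponent is that of the metric entropy of analytic functions (Kolmogorov and Tikhomirov, 1959).

The second stream proves lower bounds. Duchi et al. (2014) treat correctly specified models, and Salehkaleybar et al. (2021) treat general smooth losses on many identically distributed machines. The sketching bounds of Munteanu et al. (2018) and Dexter et al. (2024) concern logistic loss with unbounded coefficients.

Closest to ours are bounds for distributed optimization. Tsitsiklis and Luo (1987) and Ghadiri et al. (2024) give bounds that are logarithmic in the accuracy at fixed dimension. Arjevani and Shamir (2015) give a one-round bound that is quadratic in the dimension. To our knowledge, no earlier lower bound exceeds order $\log n$ for a fixed, well-conditioned logistic model. Our induction over rounds is modeled on pointer chasing (Nisan and Wigderson, 1993).

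## 2 Model, Assumptions, and Preliminaries

In this section, we define the working models, the target parameters and the class of federated methods.

### 2.1 Model Setup

There are $D\ge2$ independent data sets, each with $n$ i.i.d. observations. An observation has covariates $X\in[-1,1]^d$, a treatment $W\in\{0,1\}$ and an outcome $Y\in\{0,1\}$. It may have further covariates that the working model omits. Write $T=2W-1$ and $\sigma(x)=1/(1+e^{-x})$.

The working model for data set $k$ is
$$\mathrm{pr}(Y=1\mid X,W)=\sigma\big(U^\top\beta_{\mathrm s}+V^\top\beta^{(k)}_{\mathrm{uns}}\big),$$
where $U\in[-1,1]^s$ and $V\in[-1,1]^q$ are known functions of $(X,W)$. The partition into shared and dataset-specific parameters follows Xiong et al. Two specifications receive particular attention:

- **(I) Shared interactions:** $U=TX$ and $V=(1,T,X)$, so $s=d$.
- **(M) Shared main effects:** $U=(1,T,X)$, with no dataset-specific parameters.

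**Assumption 1.** For a known $\eta\in(0,1/4]$ and every data set, the propensity score and $\mathrm{pr}(Y=1\mid X,W)$ lie in $[\eta,1-\eta]$. The second moment matrix of $(U,V)$ has smallest eigenvalue at least $\eta$.

### 2.2 Target Parameters

Let $\varpi_i=1$ for MLE. For IPW-MLE, let $\varpi_i$ be the inverse of the known probability of the treatment received. The loss of data set $k$ is
$$\ell_k(z,b)=\frac1n\sum_{i=1}^n\varpi_i\Big[\log\big(1+e^{U_i^\top z+V_i^\top b}\big)-Y_i(U_i^\top z+V_i^\top b)\Big].$$
The combined-data estimator $\hat\beta^{\mathrm{cb}}_{\mathrm s}$ minimizes $\sum_k\min_b\ell_k(z,b)$ over $z$. The target $\beta^*_{\mathrm s}$ is its population counterpart, which it estimates at rate $n^{-1/2}$ (White, 1982). We write $\theta^*$ for any one coordinate of $\beta_{\mathrm s}^*$ in (I), and for the coefficient of $T$ in (M).

### 2.3 Federated Protocols

In each round, all sites simultaneously broadcast binary strings of prescribed lengths. A message may be any function of the site's data, earlier messages and shared randomness. An *$(r,B)$-protocol* uses at most $r$ rounds and $B$ bits in total. Its estimate is computed from the messages and the shared randomness. Define
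$$\kappa(s,r)=\frac1{1-\{s/(s+1)\}^r}.$$

Positive constants $c,C$ may change between occurrences. They may depend on $d,s,q,D,\eta$, but never on $n,r,B$.

## 3 Federated Estimators

### 3.1 Refinement of Profile Scores

Each site first eliminates its own parameters. Let $b_k(z)$ minimize $\ell_k(z,\cdot)$, and let $g_k(z)=\nabla_z\ell_k(z,b_k(z))$. Then $\hat\beta^{\mathrm{cb}}_{\mathrm s}$ is the root of $\sum_kg_k$.

Suppose the root is known to lie in a small cube. Each site sends a rounded Taylor polynomial of $g_k$ at the center. The next center is the point where the sum of these polynomials has the smallest norm. In the first round, this is done on a fixed finite collection of cubes. Appendix A.2 specifies the degrees and precisions.

### 3.2 One-Round Moment Sharing

In (M), a site can instead send the weighted moments of $X$ up to order $C\log n$ in each treatment arm, together with the weighted mean of $YU$. The score is then reconstructed from a polynomial approximation of $\sigma$.

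## 4 Asymptotic Results

In this section, we state the upper bound, the lower bound and their consequences. Appendix A contains the proofs.

### 4.1 Sufficient Communication

**Theorem 1 (Upper Bound).** *Suppose Assumption 1 holds. For any specification with $s$ shared parameters, all $r\ge1$ and all large $n$, there is an $(r,B)$-protocol with $B\le C(\log n)^{\kappa(s,r)}$ such that*
$$\mathrm{pr}\big(\|\hat\beta^{\mathrm{fed}}_{\mathrm s}-\hat\beta^{\mathrm{cb}}_{\mathrm s}\|\le C/n\big)\to1 .$$
*In (M), the same conclusion holds with $r=1$ and $B\le C(\log n)^{d+1}$.*

The federated estimator therefore has the asymptotic distribution of the combined-data estimator, whether or not the local limits agree.

### 4.2 Necessary Communication

**Theorem 2 (Lower Bound).** *Consider (I) or (M), with $d\ge1$. There is a prior $\pi$ on $D$-tuples of distributions, not depending on $n$, $r$ or $B$, such that the estimate $\hat\theta$ of every $(r,B)$-protocol satisfies*
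$$\mathrm{pr}_\pi\big(|\hat\theta-\theta^*|\le\delta\big)\le\frac{C\,(B+1)^{1/\kappa(d,r)}}{\log(1/\delta)},\qquad0<\delta<1 .$$
*All the distributions satisfy Assumption 1 and assign treatment by a fair coin. The prior can be chosen to have either of the following properties:*

*(a) The conditional outcome law is the same at all sites. Only the covariate distributions differ, and the working model omits two binary covariates.*

*(b) The logit model is correct at each site, with coefficients that may differ across sites.*

The proof tracks how concentrated the target is, given one site's distribution and the messages so far. A site that knows the target to about $h$ digits must still describe its score across the remaining region. We show that one more round can raise $h$ only to order $B^{1/(d+1)}h^{d/(d+1)}$.

### 4.3 The Tradeoff Between Bits and Rounds

Call a sequence of $(r_n,B_n)$-protocols *root-$n$ consistent* if $\sqrt n(\hat\theta_n-\theta^*)=O_p(1)$ for every fixed tuple satisfying Assumption 1. No uniformity is required.

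**Corollary 1.** *Consider (I) or (M).*

1. *Root-$n$ consistency requires $B_n\ge c(\log n)^{\kappa(d,r_n)}$ for all large $n$. This order is attained in (I) for every $r_n$, and in (M) for $r_n=1$.*
2. *If $B_n=o\{(\log n)^{\kappa(d,r_n)}\}$, then for $\pi$-almost every tuple there is no $\gamma>0$ with $\hat\theta_n-\theta^*=O_p(n^{-\gamma})$.*
3. *In (I), root-$n$ consistency with $B_n=O(\log n)$ is possible if and only if*
$$r_n\ge\frac{\log\log\log n}{\log(1+1/d)}-O(1).$$

For $d=10$, the optimal exponents in (I) are $11$, $5.76$ and $4.02$ for one, two and three rounds. The number of rounds in part 3 is exponentially smaller than the order $\log\log n$ given by the quadratic convergence of Newton's method.

Proposition 1 of Xiong et al. shows that sharing stable nuisance parameters weakly improves precision. Our results give the cost of sharing when stability cannot be relied on. If only the treatment coefficient is shared, $O(\log^2n)$ bits reproduce the combined-data fit in one round. If all main effects are shared, the treatment coefficient needs order $(\log n)^{d+1}$ bits.

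## 5 Conclusion

Equivalence to the combined-data fit can be extended to sites with different local limits, but the summaries or the number of rounds must then grow. The lower bounds concern shared model coefficients. They do not restrict the averaging of locally estimated average treatment effects.

Two questions remain. For (M) with $r\ge2$, we only place the exponent between $\kappa(d,r)$ and $\kappa(d+2,r)$. We also do not determine the added cost of federating an unknown propensity model.

## Appendix A: Proofs

### A.1 Calculation for Table 1

Hessian weighting commutes with linear reparametrization. Use the log odds of the two arms as parameters. Each Hessian is then diagonal, with entries proportional to the Bernoulli variances. The federated log odds of the treated arm converge to
$$\frac{-0.09\log9+0.0475\log19}{0.1375}\approx-0.421 .$$
By symmetry, the control arm has the opposite limit.

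### A.2 Proof of Theorem 1

**Regularity.** Write $R=(U,V)$ and $\beta=(z,b)$. The weights lie in $[1,1/\eta]$. The loss of one observation is at least $\{(1-2Y)R^\top\beta\}_+$, whose mean is at least $\eta\,\mathbb E|R^\top\beta|\ge c\|\beta\|$. By the uniform law of large numbers on the unit sphere, with probability tending to one every site has
$$c\|\beta\|\le\ell_k(\beta)\le C(1+\|\beta\|)\ \text{ for all }\beta,\qquad n^{-1}\textstyle\sum_iR_iR_i^\top\succeq(\eta/2)I .$$

We work on this event. Then $\hat z=\hat\beta_{\mathrm s}^{\mathrm{cb}}$ lies in a known closed ball $\mathcal K$. For $z\in\mathcal K$, the vector $b_k(z)$ is bounded and $\nabla^2\ell_k(z,b_k(z))\succeq cI$. The derivative of $g_k$ is a Schur complement of this Hessian, so
$$\Big\|\sum_kg_k(z)\Big\|\ge c\|z-\hat z\|,\qquad z\in\mathcal K. \tag{1}$$

The function $\log(1+e^x)$ is holomorphic for $|\mathrm{Im}\,x|<\pi$. The holomorphic implicit function theorem therefore gives a constant $\rho>0$ with the following property. For every $z_0\in\mathcal K$, the map $y\mapsto g_k(z_0+\rho y)$ is holomorphic and bounded by $C$ on the unit polydisc. In particular, its Taylor coefficients are bounded by $C$.

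**One round.** Suppose $z_0\in\mathcal K$ and $\|\hat z-z_0\|_\infty\le\rho e^{-h}$, with $h\ge1$. Let $h'\ge h$ and $h''=h'+C_1$. Each site sends its Taylor coefficients of degree at most $\lceil2h''/h\rceil$, rounded to accuracy $e^{-h''}$. This costs at most
$$Ch'(h'/h)^s\ \text{ bits}. \tag{2}$$

For $\|y\|_\infty\le e^{-h}$, the truncation and rounding errors are at most $Ce^{-h''}$. Choose $z_1$ to minimize the norm of the approximate total score over the intersection of this cube with $\mathcal K$. Since $\hat z$ is a candidate, the true total score at $z_1$ has norm at most $Ce^{-h''}$. For a large constant $C_1$, (1) gives $\|z_1-\hat z\|_\infty\le\rho e^{-h'}$.

In the first round, cover $\mathcal K$ by finitely many cubes with $h=1$ and minimize over all of them. This changes only the constant in (2).

**The schedule.** Let $\vartheta=s/(s+1)$ and $r_0=\lceil(s+1)\log\log\log n\rceil$. Since $(\log n)^{\kappa(s,r_0)}\le C\log n$, we may assume $r\le r_0$. Set
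$$B_*=(2^s\log n)^{\kappa(s,r)},\qquad B_t=2^{t-r}B_*,\qquad h_0=1,\qquad h_t=B_t^{1-\vartheta}h_{t-1}^{\vartheta}.$$
For large $n$ we have $B_1\ge1$, so $h_{t-1}\le h_t\le B_t$ by induction. By (2), round $t$ costs at most $CB_t$, and the total is at most $CB_*$. Moreover,
$$\log h_r=(1-\vartheta)\sum_{i=0}^{r-1}\vartheta^i(\log B_*-i\log2)\ge(1-\vartheta^r)\log B_*-s\log2=\log\log n .$$
The final error is thus at most $C/n$.

**Moment sharing.** In (M), the linear predictor lies in a fixed interval for $z\in\mathcal K$. Since $\sigma$ is holomorphic in a strip, a polynomial of degree $O(\log n)$ approximates it there within $1/n$. This polynomial is bounded on the interval, so its coefficients are at most $n^C$.

After substitution, the score is a linear combination of the $O(\log^dn)$ statistics in Section 3.2, with coefficients at most $n^C$. Sending each statistic with $O(\log n)$ bits recovers the score within $C/n$ uniformly on $\mathcal K$. Now apply (1). ∎

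### A.3 The Prior in Theorem 2

From now on, $U=TX$ in (I) and $U=(T,X)$ in (M). Let $p\in\{d,d+1\}$ be its dimension. Let $\lambda$ be the uniform law of $(X,T)$ on $[-1,1]^d\times\{\pm1\}$, and let $\Sigma=\int UU^\top d\lambda$.

Let $\mathcal A$ be the set of multi-indices $\alpha\in\mathbb N^d$ whose total degree $|\alpha|$ is even and positive. Let $L_\alpha$ be the tensor Legendre polynomials, normalized by $L_\alpha(1,\dots,1)=1$, so that $|L_\alpha|\le1$ on the cube.

An *input* is a pair $\omega=(u,\xi)\in\mathbb R^p\times\mathbb R^{\mathcal A}$. Under the law $\pi_0$, its coordinates are independent and uniform on $[-1/2,1/2]$. For a small constant $\varepsilon>0$, put
$$f_\xi=\varepsilon\sum_{\alpha\in\mathcal A}2^{-|\alpha|}\xi_\alpha L_\alpha .$$
This function is even, has mean zero and is bounded by $C\varepsilon$. A site with input $\omega$ draws $(X,T)$ with density $1+f_\xi(X)$ relative to $\lambda$, and has
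$$\mathrm{pr}(Y=1\mid X,W)=\mu_W(X):=\frac12+\frac{\varepsilon\,u^\top U}{1+f_\xi(X)} .$$
Sites 1 and 2 have independent inputs $\omega_1,\omega_2\sim\pi_0$. All other sites have input zero. For small $\varepsilon$, Assumption 1 holds with $\eta=1/4$.

The coefficients of regressors outside $U$ vanish by symmetry. In (M), the map $(X,T,Y)\mapsto(-X,-T,1-Y)$ preserves the law and changes the sign of $Y-\sigma(U^\top z)$. The intercept score is therefore zero for every $z$. In (I), the maps $(T,Y)\mapsto(-T,1-Y)$ and $(X,Y)\mapsto(-X,1-Y)$ do the same for $(1,T,X)$.

Let $\psi(x)=\log\cosh(x/2)$. The weights are constant and can be dropped. A site's population loss is then $\log2+\Phi(z)+\phi_\xi(z)-\varepsilon z^\top\Sigma u$, where
$$\Phi(z)=\int\psi(U^\top z)\,d\lambda,\qquad\phi_\xi(z)=\int\psi(U^\top z)f_\xi\,d\lambda .$$
Hence $\theta^*$ is a coordinate of the minimizer $Z=Z(\omega_1,\omega_2)$ of
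$$F(z)=D\Phi(z)+\phi_{\xi_1}(z)+\phi_{\xi_2}(z)-\varepsilon z^\top\Sigma(u_1+u_2).$$

The function $F$ is convex, $cI\preceq\nabla^2F\preceq CI$ on the unit ball, and $\|\nabla F(0)\|\le C\varepsilon$. We fix $\varepsilon$ so small that $Z$ always lies in
$$\mathcal C=[-a,a]^p,\qquad a=1/(13p^2).$$

For property (a), add binary covariates $G_0,G_1$ with $\mathrm{pr}(G_w=1\mid X)=2\mu_w(X)-1/2$, drawn before treatment. At every site, let $Y=1$ with probability $1/4+G_W/2$. The law of $(X,W,Y)$ is unchanged.

For property (b), replace $\mu_W(X)$ by $\sigma(U^\top z_\omega)$, where $z_\omega=O(\varepsilon)$ minimizes the site's own population loss. The first-order condition shows that $\mathbb E[YU]$ is unchanged. So are the symmetries and the loss.

### A.4 Three Lemmas

For a law $\nu$ on $\mathcal C$, let $\mathrm{KL}(\nu)$ be its Kullback–Leibler divergence from the uniform law. The first lemma is a standard Remez-type estimate (compare Brudnyi, 1999).

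**Lemma 1.** *Let $G$ be holomorphic and bounded by one on the polydisc $\{\|z\|_\infty\le1/p\}$, and let $\Lambda\ge1$. Suppose some Taylor coefficient of $G$ at zero has total degree at most $\Lambda$ and modulus at least $e^{-\Lambda}$. Then every law $\nu$ on $\mathcal C$ satisfies*
$$\int\log(1/|G|)\,d\nu\le C\Lambda\{1+\mathrm{KL}(\nu)\}.$$

*Proof.* We use Cartan's minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11) in the following form. Suppose $g$ is holomorphic and $|g|\le1$ on $|\zeta|\le6R$, and $|g(0)|\ge e^{-A}$. For every $x\ge1$, we have $|g|\ge e^{-7Ax}$ on $|\zeta|\le R$ outside discs whose radii sum to at most $Re^{-x}$.

Cauchy's estimate gives a complex point with $\|z\|_\infty\le a$ and $|G(z)|\ge e^{-C\Lambda}$. Apply Cartan's theorem in one coordinate at a time, with $R=2a$ and $x=1$. The exceptional discs cannot cover $[-a,a]$. After $p$ steps we obtain a real point $z_0\in\mathcal C$ with $|G(z_0)|\ge e^{-C_1\Lambda}$.

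Next apply the theorem on each real line through $z_0$, with $R=2a\sqrt p$. Integration in polar coordinates gives
$$\mathrm{vol}\{z\in\mathcal C:|G(z)|<e^{-7C_1\Lambda x}\}\le Ce^{-x}.$$
Thus $H=\log(1/|G|)/(14C_1\Lambda)$ satisfies $\mathbb Ee^H\le C$ under the uniform law. The Donsker–Varadhan inequality gives $\int H\,d\nu\le\mathrm{KL}(\nu)+\log C$. ∎

Let $\mathcal A_K=\{\alpha\in\mathcal A:|\alpha|\le K\}$, and regard $\mathbb R^{\mathcal A_K}$ as a subspace of $\mathbb R^{\mathcal A}$. The next lemma says that a site's score can still move in every direction after it has been fixed at many points.

**Lemma 2.** *For each integer $j\ge1$ there is $K\le Cj$ with the following property. Given fewer than $j^d$ points of $\mathcal C$, there are $\xi^1,\dots,\xi^p\in\mathbb R^{\mathcal A_K}$ of Euclidean norm at most one such that:*

1. *each $\nabla\phi_{\xi^l}$ vanishes at all the given points;*
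2. *$G=\det(\nabla\phi_{\xi^1},\dots,\nabla\phi_{\xi^p})$ satisfies the hypotheses of Lemma 1 with $\Lambda\le Cj$.*

*Proof.* The first step is to prescribe Taylor polynomials. The product formula for $\cosh$ gives $\psi(x)=\sum_i\psi_ix^i$, summed over even $i\ge2$, with
$$\psi_i=(-1)^{i/2+1}\frac2{i\pi^i}\sum_{l\ge1}(2l-1)^{-i}. \tag{3}$$
For $y\in\mathbb C^d$ near zero, let $\Psi_\xi(y)=\int\psi(X^\top y)f_\xi\,d\lambda$. Its coefficient of $y^\alpha$, for $\alpha\in\mathcal A$, is
$$\psi_{|\alpha|}\frac{|\alpha|!}{\alpha!}\int X^\alpha f_\xi\,d\lambda .$$

Let $P$ be a real even polynomial of degree at most $K$ with $P(0)=0$. Matching its coefficients prescribes the moments of $f_\xi$ up to order $K$, and hence the Legendre coefficients up to that order. This defines a linear map $P\mapsto\xi(P)\in\mathbb R^{\mathcal A_K}$ with
$$\Psi_{\xi(P)}(y)=P(y)+O(\|y\|^{K+1}). \tag{4}$$
Suppose the coefficients of $P$ are bounded by one. By (3), the prescribed moments are at most $e^{CK}$. The absolute coefficients of $L_\alpha$ sum to at most $3^{|\alpha|}$, and $\int L_\alpha^2d\lambda\ge3^{-|\alpha|}$. Therefore $\|\xi(P)\|\le e^{CK}$.

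The second step is to meet the vanishing conditions. Put $b=8dj$. Let $N$ be the smallest even integer that is at least $\max(3b,N_0)$, where the constant $N_0$ is chosen below. Let $K=2N(d+1)+1$.

Let $Q$ be a real polynomial in $y_1^2,\dots,y_d^2$, of degree less than $4j$ in each of these squares. Set
$$P_0=y_1^NQ,\qquad P_l=y_l^2P_0\quad(1\le l\le d).$$
We use the $p$ vectors $\xi(P_l)$ with $1\le l\le d$ in (I), and with $0\le l\le d$ in (M).

Property 1 imposes fewer than $p^2j^d\le(4j)^d$ homogeneous linear conditions on the $(4j)^d$ coefficients of $Q$. Choose a nonzero solution. Scale it so that the maximum of $|Q|$ on the torus $|y_1|=\dots=|y_d|=1$ equals one, attained at $y^*$. Each $P_l$ then has coefficients bounded by one, and its monomials have degrees in $[N,2N]$.

The third step is to bound the determinant in (I). Let $\mathcal E=\sum_ly_l\partial_l$, $\chi=\mathcal EP_0/P_0$ and $\chi'=\mathcal E\chi$. Bernstein's inequality for $\zeta\mapsto Q(\zeta y^*)$ gives $|\mathcal EQ|\le b$ and $|\mathcal E^2Q|\le b^2$ at $y^*$. Since $\chi=N+\mathcal EQ/Q$, at this point
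$$|\chi|\ge2b,\qquad|\chi+2|\ge2b,\qquad|\chi'|\le2b^2. \tag{5}$$
The determinant formula for a rank-one update gives
$$\det(\nabla P_1,\dots,\nabla P_d)=2^{d-1}P_0^d\,(\chi+2)\prod_ly_l. \tag{6}$$
This polynomial has degree less than $K$ and modulus at least one at $y^*$. Some coefficient therefore has modulus at least $K^{-d}$. In (I) we have $\phi_\xi=\Psi_\xi$, so by (4) this is also a Taylor coefficient of $G$.

The fourth step treats (M). Write $z=(y_0,y)$, where $y_0$ is the coefficient of $T$. Averaging over $T$ gives
$$\phi_\xi(y_0,y)=\Psi_\xi(y)+\tfrac12y_0^2\,\Psi_\xi^\sharp(y)+O(y_0^4),\qquad\Psi_\xi^\sharp(y)=\int\psi''(X^\top y)f_\xi\,d\lambda .$$
By (3), the operation $\sharp$ multiplies the homogeneous part of even degree $i\ge2$ by
$$(i+2)(i+1)\psi_{i+2}/\psi_i=-\pi^{-2}\,i(i+1)\{1+O(3^{-i})\}. \tag{7}$$
Let $\Delta(y)$ be the determinant with rows $(P_l^\sharp,\nabla P_l^\top)$, $0\le l\le d$. It is a polynomial of degree less than $K$. By (4), the coefficient of $y_0$ in $G$ agrees with $\Delta$ in all degrees below $K$.

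We evaluate $\Delta$ at $y^*$. There, the homogeneous parts of $P_l$ have modulus at most one, and its partial derivatives have modulus at most $2N$. By (7), replacing $P_l^\sharp$ with $-\pi^{-2}(\mathcal E^2+\mathcal E)P_l$ changes the determinant by at most $CN^{d+3}3^{-N}$.

The column $(\mathcal EP_l)_l$ is a combination of the gradient columns. We may therefore replace $(\mathcal E^2+\mathcal E)P_l$ by
$$\mathcal E^2P_l-\Big(\chi+2+\frac{\chi'}{\chi+2}\Big)\mathcal EP_l .$$
For $l\ge1$ this vanishes, because $\mathcal EP_l=(\chi+2)P_l$. For $l=0$ it equals $-2P_0\{\chi-\chi'/(\chi+2)\}$, which has modulus at least one by (5). Its cofactor is (6). Hence
$$|\Delta(y^*)|\ge\pi^{-2}-CN^{d+3}3^{-N}\ge\tfrac12\pi^{-2}$$
for a large enough $N_0$. So $G$ has a Taylor coefficient of degree at most $K$ and modulus at least $cK^{-d}$.

Finally, in either specification, multiply all $p$ vectors by $e^{-CK}$. For large $C$, their norms are at most one and $|G|\le1$ on the polydisc, where $|U^\top z|\le1$. The coefficient found above remains at least $e^{-C'j}$. ∎

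Fix $j$, let $K$ be as in Lemma 2, and put $m=j^d$. For $\mathbf z=(z_1,\dots,z_m)$, let $J(\mathbf z)$ be the matrix of the linear map
$$\mathbb R^{\mathcal A_K}\ni\xi\mapsto\big(\nabla\phi_\xi(z_1),\dots,\nabla\phi_\xi(z_m)\big)\in\mathbb R^{mp}.$$
Define $v(\mathbf z)=\det(JJ^\top)^{1/2}$.

**Lemma 3.** *Fix inputs $\omega^1,\dots,\omega^m$. Draw $\omega_2\sim\pi_0$, and set $Z_i=Z(\omega^i,\omega_2)$.*

1. *Each $Z_i$ has Lebesgue density at most $C$.*
2. *On the set $\{v>0\}$, the law of $(Z_1,\dots,Z_m)$ has density at most $C^m/v$.*
3. *Every law $\nu$ on $\mathcal C$ satisfies $\int\log(1/v)\,d\nu^{\otimes m}\le Cmj\{1+\mathrm{KL}(\nu)\}$.*

*Proof.* Let $F_i$ be the function $F$ for the pair $(\omega^i,\omega_2)$. For part 1, fix $\xi_2$. The equation $\nabla F_i(Z_i)=0$ determines $u_2$ from $Z_i$, with derivative $(\varepsilon\Sigma)^{-1}\nabla^2F_i(Z_i)$. This is bounded, so the claim follows by a change of variables.

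For part 2, let $\Gamma\subset\mathcal A_K$ have $mp$ elements, and let $J_\Gamma$ be the corresponding square submatrix. Fix all coordinates of $\omega_2$ except $\xi_\Gamma$. The equations $\nabla F_i(z_i)=0$ are affine in $\xi_\Gamma$, with matrix $J_\Gamma(\mathbf z)$. Thus a point $\mathbf z$ with $\det J_\Gamma(\mathbf z)\ne0$ has at most one preimage under $\xi_\Gamma\mapsto(Z_1,\dots,Z_m)$.

The derivative of this map is $-\mathrm{diag}\{\nabla^2F_i(Z_i)\}^{-1}J_\Gamma$. On $\{\det J_\Gamma\neq0\}$, the density is therefore at most $C^m/|\det J_\Gamma|$. The bound survives averaging over the fixed coordinates. By the Cauchy–Binet formula,
$$\max_\Gamma|\det J_\Gamma|\ge2^{-|\mathcal A_K|/2}\,v .$$
Since $|\mathcal A_K|\le(K+1)^d\le Cm$, part 2 follows.

For part 3, let $J_i$ be the block of $p$ rows belonging to $z_i$. Let $S_i$ be the orthogonal projection onto the common kernel of $J_1,\dots,J_{i-1}$. Gram–Schmidt orthogonalization gives
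$$v=\prod_{i=1}^mv_i,\qquad v_i=\det(J_iS_iJ_i^\top)^{1/2}.$$
Fix $z_1,\dots,z_{i-1}$ and apply Lemma 2 to these points. The resulting vectors lie in the range of $S_i$ and have norm at most one. The Cauchy–Binet and Hadamard inequalities give $|G(z_i)|\le v_i$. By Lemma 1,
$$\int\log(1/v_i)\,\nu(dz_i)\le Cj\{1+\mathrm{KL}(\nu)\}.$$
Integrate over the earlier points and sum over $i$. ∎

### A.5 Proof of Theorem 2

Each sample can be generated from the site's input and an independent random seed. Fix all seeds and the shared randomness. It suffices to prove the bound for the resulting deterministic protocol on $(\omega_1,\omega_2)$, and then average.

Let $\Pi_t$ be the transcript after $t$ rounds. By induction on $t$, each value of $\Pi_t$ corresponds to a product set of inputs. Define
$$h_t=1+\max_{k=1,2}\mathbb E\,\mathrm{KL}\{\mathrm{law}(Z\mid\omega_k,\Pi_t)\}.$$

The first step is a crude bound. Fix $t\ge1$, write $\Pi=\Pi_{t-1}$, and let $M$ be the message of site 2 in round $t$. Given $\omega_1$, the variables $\Pi_t$ and $(\Pi,M)$ determine each other. A value of $(\Pi,M)$ also corresponds to a product set $E_1\times E_2$. Given $(\omega_1,\Pi,M)$, the input $\omega_2$ therefore has law $\pi_0(\cdot\mid E_2)$.

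The probability of that value is at most $\pi_0(E_2)$, and there are at most $2^B$ values. Hence
$$\mathbb E\log\{1/\pi_0(E_2)\}\le B. \tag{8}$$
Conditioning on $E_2$ multiplies a density by at most $1/\pi_0(E_2)$. Part 1 of Lemma 3, and the same argument with the sites exchanged, give
$$h_0\le C,\qquad h_t\le B':=B+C\quad\text{for all }t\ge0.$$

The second step is to show that, for every integer $j\ge1$,
$$h_t\le B/j^d+Cj\,h_{t-1}. \tag{9}$$
Put $m=j^d$. Given $\Pi$, draw $\omega^1,\dots,\omega^m$ independently from the conditional law of $\omega_1$, and independently of $\omega_2$. Let $Z_i=Z(\omega^i,\omega_2)$ and $\mathbf Z=(Z_1,\dots,Z_m)$. We condition in two ways.

Given $(\omega_2,\Pi)$, the $Z_i$ are i.i.d. with distribution $\mathrm{law}(Z\mid\omega_2,\Pi)$. Part 3 of Lemma 3 yields
$$\mathbb E\log\{1/v(\mathbf Z)\}\le Cmj\,h_{t-1}. \tag{10}$$
In particular, $v(\mathbf Z)>0$ almost surely.

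Given $(\omega^1,\dots,\omega^m,\Pi,M)$, the input $\omega_2$ has law $\pi_0(\cdot\mid E_2)$. By part 2 of Lemma 3, $\mathbf Z$ has conditional density at most $C^m/\{\pi_0(E_2)v\}$. By (8) and (10), its expected divergence from the uniform law on $\mathcal C^m$ is at most
$$Cm+B+Cmj\,h_{t-1}.$$
Divergence from a product law is at least the sum of the marginal divergences. Here each marginal divergence has expectation $\mathbb E\,\mathrm{KL}\{\mathrm{law}(Z\mid\omega_1,\Pi_t)\}$. Dividing by $m$, and repeating the argument with the sites exchanged, proves (9).

The third step is to solve the recursion. Let $\vartheta=d/(d+1)$ and choose $j=\lceil(B'/h_{t-1})^{1/(d+1)}\rceil$. Since $h_{t-1}\le B'$, rounding up costs at most a factor of two. Thus
$$h_t/B'\le C(h_{t-1}/B')^{\vartheta}.$$
The series $\sum_i\vartheta^i$ converges, so iteration gives
$$h_r\le C(B+1)^{1-\vartheta^r}$$
with $C$ independent of $r$.

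The last step is to bound the error. Given $(\omega_1,\Pi_r)$, the estimate is fixed. The event $|\hat\theta-\theta^*|\le\delta$ then places $Z$ in a slab $A\subset\mathcal C$ of uniform probability at most $\delta/a$. The data processing inequality for the indicator of $A$ gives $\nu(A)\log(a/\delta)\le\mathrm{KL}(\nu)+\log2$ for every law $\nu$. Consequently,
$$\mathrm{pr}\big(|\hat\theta-\theta^*|\le\delta\big)\log(a/\delta)\le h_r .$$
For $\delta\le a^2$, we have $\log(a/\delta)\ge\frac12\log(1/\delta)$, which proves the theorem. For $\delta>a^2$, the bound holds after enlarging $C$. ∎

### A.6 Proof of Corollary 1

For part 1, root-$n$ consistency and dominated convergence give $\mathrm{pr}_\pi(|\hat\theta_n-\theta^*|\le n^{-1/4})\to1$. Theorem 2 then gives $(B_n+1)^{1/\kappa(d,r_n)}\ge c\log n$. The lower bound follows because $\kappa(d,r_n)\le d+1$. Theorem 1 gives attainment.

For part 2, fix a rational $\gamma>0$. Theorem 2 gives $\mathrm{pr}_\pi(|\hat\theta_n-\theta^*|\le n^{-\gamma/2})\to0$. By Fatou's lemma, the probability conditional on the tuple has lower limit zero for almost every tuple. This excludes the rate $n^{-\gamma}$. Take the union of the exceptional null sets over rational $\gamma$.

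For part 3, part 1 shows that $O(\log n)$ bits suffice exactly when $\{\kappa(d,r_n)-1\}\log\log n$ is bounded. With $\vartheta=d/(d+1)$, we have $\vartheta^{r}\le\kappa(d,r)-1\le(d+1)\vartheta^{r}$. The condition is therefore $\vartheta^{r_n}\log\log n=O(1)$, which is the stated inequality. ∎
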